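\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A Short Proof of the Faithful Implementation of Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit cost allocation among strategic agents who are asked to run dual decomposition. Tanaka, Farokhi and Langbort showed that Groves taxes, combined with a stopping test on the duality gap, asymptotically implement the efficient allocation in ex-post Nash equilibria. Their proof quotes a convergence theorem for dual decomposition. We give a proof that needs no such theorem, no saddle point and no strong duality. It looks only at the last round of the mechanism, where a single inequality gives both the incentive bound and the convergence of the outcome. We also show by an elementary argument that small step sizes make the mechanism stop, even when the underlying iteration does not converge.
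\end{abstract}

\section{Introduction}

When an optimization problem is solved by the agents whose costs define it, each of them can try to steer the computation in his own favor. A coordinator can counter this with taxes. An iterative method has to be stopped before it reaches the optimum, however, and some incentive to deviate may then remain. Tanaka, Farokhi and Langbort \cite[Theorem~1]{TFL} showed that, for dual decomposition with strictly convex costs, this incentive vanishes and the outcome becomes efficient as the stopping tolerance tends to zero.

Their proof has two separate parts. Convergence of the outcome is deduced from the convergence of dual decomposition to a saddle point, which is quoted without proof. The incentive property is proved by contradiction along a subsequence. The expanded paper \cite{TFL2} quotes the same convergence result, and its Proposition~1 isolates the incentive argument by taking asymptotic efficiency as a hypothesis. Zhong and Angeli \cite{ZA} obtain related guarantees for a different mechanism, with strongly convex Lipschitz costs.

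In this paper, the convergence theorem is removed from the proof. The stopping test says that no feasible point improves on the faithful outcome by more than the tolerance. Comparison with the outcome of a deviation bounds the incentive, and comparison with the optimum locates the outcome. This removal also closes a gap, since strict convexity alone does not make the iteration converge (Example~\ref{ex}).

The ingredients are classical. That the tax turns each agent's net cost into the social cost is the principle of Groves \cite{Groves}, carried over to distributed mechanisms by Parkes and Shneidman \cite{PS} and used in \cite{TFL} as it is here. Kothari, Parkes and Suri \cite{KPS} had earlier bounded the gain from manipulation by the optimization error. Minimizing sequences of a finite convex function on a Euclidean space are well known to converge when the minimizer is unique \cite[Section~27]{Rock}. We include the short argument with a sphere, a version of which appears in \cite{HP}. Our contribution is the observation that these ingredients suffice.

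The proof is in Section~\ref{secmain}. Section~\ref{secstep}, which that proof does not use, explains how to make the runs finite, a property that \cite{TFL} stipulates when defining the mechanisms.

\section{A Quick Review of Distributed Mechanisms}

We use the model of \cite{TFL}. There are a leader and $N$ followers. Follower $i$ has a private type $\theta_i\in\Theta_i$ and incurs the cost $v_i(x_i;\theta_i)\in\mathbb{R}$ from his share $x_i\in\mathbb{R}^{d_i}$ of a decision $x=(x_1,\dots,x_N)$. Write $\Theta=\Theta_1\times\cdots\times\Theta_N$.

The parties communicate in rounds, and no follower can alter the messages of another. A strategy $\sigma_i\in\Sigma_i$ is a causal rule for answering the leader's broadcasts. A \emph{mechanism} $M=(g,\Sigma,s)$ consists of the strategy space $\Sigma=\Sigma_1\times\cdots\times\Sigma_N$, an outcome function $g=(\tilde{x},\tilde{t})$ giving the decision and the taxes, and suggested strategies $s_i(\theta_i)$. A follower who plays the suggested strategy is \emph{faithful}. Under a profile $\sigma$, the net cost of follower $i$ is
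$$
u_i(\sigma;\theta_i)=v_i(\tilde{x}_i(\sigma);\theta_i)+\tilde{t}_i(\sigma).
$$

\section{Dual decomposition}

Suppressing $\theta$ where it is fixed, we write the allocation problem as
$$
\min_{x\in X} V(x),\qquad V(x)=\sum_{i=1}^N v_i(x_i;\theta_i),
$$
where $X=\{x:Rx=c\}$ and $R=[R_1\;\cdots\;R_N]$ has full row rank. The costs are strictly convex, hence continuous. The orthogonal projection onto $X$ and the Lagrangian are
\begin{align*}
P(x)&=x-R^T(RR^T)^{-1}(Rx-c),\\
L(x,p)&=V(x)+p^T(Rx-c).
\end{align*}
Given a price $p$ and a step size $\gamma>0$, dual decomposition computes
\begin{subequations}\label{iter}
\begin{align}
\hat{x}_i(p)&=\argmin_{x_i}\left(v_i(x_i;\theta_i)+p^TR_ix_i\right),\label{best}\\
p^+&=p+\gamma\,(R\hat{x}(p)-c).\label{price}
\end{align}
\end{subequations}
Thus $\hat{x}(p)$ minimizes $L(\cdot,p)$. As in \cite{TFL}, the minimum of $V$ on $X$ and the minima in (\ref{best}) are understood to be attained, since they define the social choice and the suggested strategies. The minimizers are unique by strict convexity.

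The iteration (\ref{iter}) can fail to converge for arbitrarily small step sizes.

\begin{example}\label{ex}
Let $N=2$ and $v_i=|x_i|^3/3$, with the constraint $x_1+x_2=0$. Then $\hat{x}_i(p)=-\sgn(p)\sqrt{|p|}$. In the variable $w=p/\gamma^2$, the update (\ref{price}) becomes
$$
w^+=w-2\sgn(w)\sqrt{|w|}.
$$
The only fixed point is $0$, and $|w^+|>|w|$ for $0<|w|<1$. An orbit therefore converges only if it lands exactly on $0$. The map is finite-to-one, so only countably many starting values do so. Hence, from any initial price other than $0$, the prices fail to converge for all but countably many $\gamma$.
\end{example}

\section{Faithful implementation from the stopping test}\label{secmain}

Algorithm~\ref{alg} is the mechanism $M_n$ of \cite{TFL}, in the form used in the proof there (see Remark~\ref{remalg}). Its inputs may depend on $n$.

\begin{algorithm}
\caption{The mechanism $M_n=(g^n,\Sigma^n,s^n)$. (L) marks the leader's steps and (F) those suggested to each follower.}
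\label{alg}
\begin{algorithmic}
\REQUIRE Step size $\gamma$, price $p^0$, proposal $x^0\in X$
\ENSURE Decision $\tilde{x}$, taxes $\tilde{t}_1,\dots,\tilde{t}_N$
\STATE (L) Set $p:=p^0$ and $x:=x^0$;
\LOOP
\STATE (L) Broadcast $p$ and $x$;
\STATE (F) Report $\bar{v}_i=v_i(x_i;\theta_i)$, $\hat{x}_i=\hat{x}_i(p)$, $\hat{v}_i=v_i(\hat{x}_i;\theta_i)$;
\STATE (L) Set $\bar{b}:=\sum_i\bar{v}_i$ and $\underline{b}:=\sum_i\hat{v}_i+p^T(R\hat{x}-c)$;
\STATE (L) If $\bar{b}-\underline{b}\leq 1/n$, stop with $\tilde{x}=x$, $\tilde{t}_i=\sum_{j\neq i}\bar{v}_j$;
\STATE (L) Set $p:=p+\gamma(R\hat{x}-c)$ and $x:=P(\hat{x})$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A run has an outcome only if it stops. In \cite[Section~V]{TFL}, finiteness of the number of rounds is part of the definition of $M_n$, and we keep this convention: faithful runs stop, and the deviations considered are those that produce an outcome. This asks less than convergence of (\ref{iter}), since convergence to a saddle point would drive $\bar{b}-\underline{b}$ to zero in a faithful run.

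\begin{definition}\label{def}
The sequence $\{M_n\}$ \emph{asymptotically implements} a social choice function $f$ in ex-post Nash equilibria if
\begin{itemize}
\item[(1).] $g^n(s^n(\theta))\to f(\theta)$ for every $\theta\in\Theta$;
\item[(2).] for every $\delta>0$ there is $n_0$ such that, for all $n\geq n_0$, all $i$, all $\hat{s}_i\in\Sigma_i^n$ and all $\theta\in\Theta$,
$$
u_i^n\big(s^n(\theta);\theta_i\big)<u_i^n\big((\hat{s}_i,s_{-i}^n(\theta_{-i}));\theta_i\big)+\delta.
$$
\end{itemize}
\end{definition}

This is \cite[Definition~2]{TFL}, with the mode of convergence in the first condition made explicit (see Remark~\ref{remnorm}).

\begin{theorem}\label{main}
Let every $v_i(\cdot;\theta_i)$ be strictly convex, and let $f=(x,t)$ be given by
$$
x(\theta)=\argmin_{y\in X}V(y),\qquad t_i(\theta)=\sum_{j\neq i}v_j(x_j(\theta);\theta_j).
$$
Then $\{M_n\}$ asymptotically implements $f$ in ex-post Nash equilibria. In $M_n$, a unilateral deviation gains at most $1/n$.
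\end{theorem}

\begin{proof}
Fix $\theta$. Let $\xi^n$ be the decision of $M_n$ when all followers are faithful, and let $p$ be the price in the last round. In that round $\bar{b}=V(\xi^n)$ and $\underline{b}=\min L(\cdot,p)$, so
\begin{equation}\label{key}
V(\xi^n)\leq L(y,p)+\tfrac1n=V(y)+\tfrac1n\quad\text{for all } y\in X.
\end{equation}

Let follower $i$ play any strategy while the others are faithful. The resulting decision $y$ lies in $X$, as every proposal does. The others report their true costs at $y$, so his net cost is $V(y)$. By being faithful he would pay $V(\xi^n)$. Hence he gains at most $1/n$ by (\ref{key}), and the second condition holds with any $n_0>1/\delta$.

Now let $x^*=x(\theta)$ and $r>0$. On the compact sphere $S=\{y\in X:\|y-x^*\|=r\}$, the continuous function $V$ exceeds $V(x^*)$. For all large $n$, the convex set
$$
\{y\in X: V(y)\leq V(x^*)+1/n\}
$$
therefore misses $S$. It contains $x^*$ and, by (\ref{key}), also $\xi^n$. The segment joining these points thus misses $S$, which gives $\|\xi^n-x^*\|<r$. So $\xi^n\to x^*$, and the taxes $\sum_{j\neq i}v_j(\xi^n_j;\theta_j)$ tend to $t_i(\theta)$ by continuity. This is the first condition.
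\end{proof}

The proof makes no use of the price update. It also covers a deviation that prevents stopping, if the leader cuts such a run off and settles on the proposal and reports of any one round.

\begin{remark}\label{remalg}
The listing printed in \cite{TFL} has misprints in $\underline{b}$ and in the projection. We have used $\inf_x L(x,p)$ and the nearest feasible point, which is how the text there describes them. That listing also updates $x$ once more after the last reports, whereas the proof in \cite{TFL} evaluates $\bar{b}$ and the taxes at the decision itself, as we do.

The theorem requires the latter order. Take $v_i=x_i^2/2$, the constraint $x_1+x_2=1$, $x^0=(1/2,1/2)$ and $p^0=-1/2$. Faithful play costs each follower $1/4$. With the extra update, follower~1 could report $\hat{x}_1=-1/2$ and a value $\hat{v}_1$ large enough to stop the run. He would obtain the decision $(0,1)$ at net cost $1/8$, for every $n$.
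\end{remark}

\begin{remark}\label{remnorm}
In \cite{TFL}, the first condition is written with an unspecified norm and is proved for each fixed $\theta$. It cannot in general be uniform in $\theta$. Take $v_1=\theta_1(x_1-1)^2$ with $\theta_1\in(0,1]$, $v_2=x_2^2$, the constraint $x_2=0$, $x^0=0$ and $p^0=0$. Every faithful run stops within two rounds. For $\theta_1\leq 1/n$ the decision is $(0,0)$, while the optimum is $(1,0)$.
\end{remark}

\section{Choice of the step size}\label{secstep}

For completeness, we show that the finiteness stipulated in \cite{TFL} can be achieved with no further assumption on the costs. We use the sphere argument again, together with the usual compactness reasoning for ascent methods (cf.~\cite{Zangwill}).

\begin{proposition}\label{prop}
Fix $\theta$, $n$, $p^0$ and $x^0\in X$. There are $\gamma_0>0$ and $C\geq0$ such that, for $0<\gamma\leq\gamma_0$, the faithful run of Algorithm~\ref{alg} stops within $2+C/\gamma$ rounds.
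\end{proposition}

\begin{proof}
Fix $p$ and $r>0$, and put $a=\hat{x}(p)$. The inequality $L(y,q)>L(a,q)$ holds on the sphere $\|y-a\|=r$ for $q=p$, and hence, by compactness, for all $q$ near $p$. The convex set $\{y:L(y,q)\leq L(a,q)\}$ then misses the sphere and contains both $a$ and $\hat{x}(q)$, so $\|\hat{x}(q)-a\|<r$. Thus $\hat{x}$ is continuous, and so are
$$
e(p)=R\hat{x}(p)-c,\qquad d(p)=L(\hat{x}(p),p).
$$

The closed set $Q=\{p:d(p)\geq d(p^0)\}$ is bounded. Indeed, for every vector $h$ there is $y$ with $Ry-c=-h$, and then $d(p^0)\leq L(y,p)=V(y)-p^Th$ bounds $p^Th$ from above on $Q$.

With $p^+=p+\gamma e(p)$, consider the continuous function
$$
\Phi(p,\gamma)=\max\left\{\tfrac1n-V(P(\hat{x}(p)))+d(p^+),\;e(p)^Te(p^+)\right\}.
$$
At $\gamma=0$ the second entry is $\|e(p)\|^2$. If it vanishes, then $\hat{x}(p)\in X$ and the first entry is $1/n$. Hence $\Phi(\cdot,0)>0$, and compactness gives $\gamma_0,\eta>0$ with $\Phi\geq\eta$ on $Q\times[0,\gamma_0]$.

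Let $0<\gamma\leq\gamma_0$. Suppose that a round has price $p\in Q$ and that the next round fails the stopping test. That next round has $\bar{b}=V(P(\hat{x}(p)))$ and $\underline{b}=d(p^+)$. The first entry of $\Phi$ is therefore negative, so the second is at least $\eta$, and
$$
d(p^+)=L(\hat{x}(p^+),p)+\gamma\,e(p)^Te(p^+)\geq d(p)+\gamma\eta.
$$
In particular, $p^+\in Q$. By induction, if the first $k$ rounds fail the test, the $k$-th price $p$ satisfies
$$
d(p^0)+(k-1)\gamma\eta\leq d(p)\leq L(x^0,p)=V(x^0).
$$
The claim follows with $C=(V(x^0)-d(p^0))/\eta$.
\end{proof}

With suitable step sizes $\gamma_n$, Theorem~\ref{main} therefore applies to Example~\ref{ex}, although the prices do not converge there.

\begin{remark}
The threshold $\gamma_0$ depends on $\theta$, and this is unavoidable. For $v_1=ax_1^2$, $v_2=ax_2^2$ and the constraint $x_1+x_2=0$, one has $p^+=(1-\gamma/a)p$ and $\bar{b}-\underline{b}\geq p^2/(2a)$. Given $\gamma$, $n$ and $p^0\neq0$, the faithful run never stops if $a>0$ is small enough. With a constant step and an arbitrary type space, finiteness thus has to be stipulated.

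A leader who knows nothing about the types can nevertheless guarantee it by the familiar device of restarting. For $j=1,2,\dots$, he runs Algorithm~\ref{alg} from $(p^0,x^0)$ with $\gamma=1/j$ for at most $j^2$ rounds, until the test is passed. By Proposition~\ref{prop}, a faithful run has stopped by the end of the first attempt with $1/j\leq\gamma_0$ and $j^2\geq2+Cj$. The proof of Theorem~\ref{main} applies word for word. For this variant, the theorem holds on every type space with no assumption that faithful runs stop.
\end{remark}

\section{Conclusions}

Both conditions of asymptotic implementation follow from inequality (\ref{key}), which the stopping test certifies in the last round. The only task of the price iteration is to reach that round. The theorem of \cite{TFL} therefore remains valid for any rule for updating prices and feasible proposals under which faithful runs pass the test.

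\begin{thebibliography}{9}

\bibitem{TFL}
T.~Tanaka, F.~Farokhi, and C.~Langbort, ``A faithful distributed implementation of dual decomposition and average consensus algorithms,'' in \emph{Proc. 52nd IEEE Conference on Decision and Control}, 2013. arXiv:1304.3063.

\bibitem{TFL2}
T.~Tanaka, F.~Farokhi, and C.~Langbort, ``Faithful implementations of distributed algorithms and control laws,'' arXiv:1309.4372.

\bibitem{ZA}
T.~Zhong and D.~Angeli, ``A truthful mechanism design for distributed optimisation algorithms in networks with self-interested agents,'' arXiv:2507.20250, 2025.

\bibitem{Groves}
T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, no.~4, pp.~617--631, 1973.

\bibitem{PS}
D.~C. Parkes and J.~Shneidman, ``Distributed implementations of Vickrey-Clarke-Groves mechanisms,'' in \emph{Proc. 3rd International Joint Conference on Autonomous Agents and Multiagent Systems}, pp.~261--268, 2004.

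\bibitem{KPS}
A.~Kothari, D.~C. Parkes, and S.~Suri, ``Approximately-strategyproof and tractable multi-unit auctions,'' \emph{Decision Support Systems}, vol.~39, no.~1, pp.~105--121, 2005.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{HP}
N.~L. Hjort and D.~Pollard, ``Asymptotics for minimisers of convex processes,'' preprint, 1993. arXiv:1107.3806.

\bibitem{Zangwill}
W.~I. Zangwill, \emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall, 1969.

\end{thebibliography}

\end{document}
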